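\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cG}{\mathcal G}
\newcommand{\fs}{f_K^\star}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ord}{\operatorname{ord}}

\title[Order of convergence of bounded degree hierarchies]
{The Order of Convergence of the Bounded Degree SOS and SOS Plus SONC Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dressler and Wang proved that the bounded degree SOS+SONC hierarchy converges as the level $d$ grows and the certificate degree $2k$ stays fixed. We show that its order of convergence grows linearly with $k$. If strict complementarity and second-order sufficiency hold at the global minimizers, as they do generically, then the error is $O(d^{-\lfloor k/\kappa\rfloor})$ for a constant $\kappa$ that depends only on the problem. This holds already for the bounded degree SOS hierarchy. The previously available rates were $O(1/d)$ at best. We also prove lower bounds showing that linear growth is optimal. For a unique minimizer on a flat face, and under mild regularity assumptions, the order is $\theta k+o(k)$ whenever the obvious obstruction to finite convergence is present, where $\theta\in(0,1]$ is the value of an extremal problem for polynomials.

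In the flat setting we further characterize finite convergence of the bounded degree SOS hierarchy. Finally, we classify the first-order SONC-convex polynomials and answer two questions of Dressler and Wang.
\end{abstract}

\maketitle

\section{Introduction}

Let $f,g_1,\dots,g_m\in\R[x]=\R[x_1,\dots,x_n]$. We study convex relaxations of the polynomial optimization problem
\begin{equation}\label{eq:POP}
\fs=\min\{f(x):x\in K\},\qquad K=\{x\in\R^n: g_1(x)\ge0,\dots,g_m(x)\ge0\},
\end{equation}
where $K$ is compact.

\emph{Lasserre's hierarchy} \cite{Las01} attaches a \emph{sum of squares (SOS)} multiplier to each constraint. It converges finitely under the classical optimality conditions \cite{Nie14}, with quantitative bounds in \cite{Hua26}, and its optimal worst-case rates were recently announced in \cite{B+26}. However, its semidefinite blocks grow with the level. The \emph{Krivine--Stengle hierarchy} instead attaches scalar multipliers to the products of at most $d$ of the polynomials $g_j$ and $1-g_j$. Its relaxations are linear programs, but it converges slowly. The error is $O(1/d)$ on the simplex and the hypercube \cite{PR01,dKL10}. For general $K$, Heijmans-Kuryatnikova, Vera and Zuluaga \cite{HVZ26} obtain $O(d^{-1/(2L)})$, where $L\ge1$ is a \L ojasiewicz exponent.

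The \emph{bounded degree SOS (B-SOS) hierarchy} \cite{Las13,LTY17} adds one SOS polynomial of fixed degree $2k$ to the Krivine--Stengle certificate. Dressler and Wang \cite{DW26} also allow a \emph{sum of nonnegative circuit polynomials (SONC)} of that degree, which gives the \emph{B-SOS+SONC hierarchy}; another recent variant appears in \cite{YJL26}. Write $q_d^k$ and $p_d^k$ for the B-SOS and B-SOS+SONC bounds. The Complete Hierarchy theorem of \cite{DW26} states that $p_d^k\uparrow\fs$ for each fixed $k$. Its proof sets the SOS+SONC term to zero. The rates above transfer to $q_d^k$ and $p_d^k$ in the same way. To our knowledge, no rate in the literature improves with $k$.

One is thus led to ask what a certificate of fixed degree contributes as $d\to\infty$. We show that it raises the order of convergence, and we determine by how much.

\medskip
First, for every problem with nondegenerate minimizers there is a $\kappa$ such that
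\[
0\le \fs-p_d^k\le \fs-q_d^k=O\bigl(d^{-\lfloor k/\kappa\rfloor}\bigr)\qquad\text{for each fixed }k
\]
(Theorem~\ref{thm:main}). Hence any polynomial rate can be reached with a single semidefinite block whose size does not depend on $d$. We assume neither convexity nor a constraint qualification. Some nondegeneracy is needed, since otherwise the error can remain at least $c/d$ for every $k$ (Example~\ref{ex:degenerate}).

Second, we show that linear growth is optimal, even if all nonnegative polynomials of degree $2k$ are admitted as certificates (Theorem~\ref{thm:lower}). For a unique minimizer on a flat face, such as a face of a polytope or the interior of $K$, we identify the exact slope (Theorem~\ref{thm:slope}).

Third, in the flat setting we decide when the B-SOS hierarchy converges finitely (Theorem~\ref{thm:finite}). We also show that the convexity conditions used for first-level exactness in \cite{DW26} imply SOS-convexity (Theorem~\ref{thm:sonc}).

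\medskip
Section~\ref{sec:prelim} fixes notation and lists the results we quote. Section~\ref{sec:order} contains the general upper and lower bounds, and Section~\ref{sec:slope} the exact slope. Section~\ref{sec:finite} treats finite convergence and SONC-convexity. Examples follow in Section~\ref{sec:examples}, and open problems in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

We write $|x|$ for the Euclidean norm, $|\alpha|=\sum_i\alpha_i$ for a multi-index, and $\|u\|_S=\sup_S|u|$. Throughout, $\varphi:=f-\fs$, and $Z$ is the set of global minimizers of \eqref{eq:POP}. Constants may depend on the problem and on $k$, but never on $d$.

\subsection{The bounded degree relaxations}

We keep the standing assumption of \cite{DW26}.

\smallskip\noindent
\textbf{Assumption A:} $K$ is compact and nonempty, $0\le g_j\le1$ on $K$ for all $j$, and $1,g_1,\dots,g_m$ generate $\R[x]$ as an algebra.
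\smallskip

Let $H_d$ be the convex cone generated by the products $\prod_jg_j^{a_j}(1-g_j)^{b_j}$ with $|a|+|b|\le d$, and let $H=\bigcup_dH_d$. Note that $H_dH_{d'}\subseteq H_{d+d'}$.

A \emph{circuit polynomial} is either a sum of monomial squares or has the form $\sum_ic_ix^{\alpha_i}+bx^\beta$, where $c_i>0$ and the $\alpha_i\in2\N^n$ are the vertices of a simplex with $\beta$ in its relative interior. The cones of SOS, SONC and nonnegative polynomials of degree at most $2k$ are denoted by $\Sigma_{n,2k}$, $C_{n,2k}$ and $P_{n,2k}$. They are closed (for $C_{n,2k}$ see \cite[Proposition~3.1.1]{Dre18}). Since $P_{n,2k}$ is pointed, $\Sigma_{n,2k}+C_{n,2k}$ is closed too.

Let $(\cG_k)_k$ be any one of the three families $\Sigma_{n,2k}$, $\Sigma_{n,2k}+C_{n,2k}$, $P_{n,2k}$, and put
\[
\err_d^k:=\fs-\sup\{t\in\R: f-t\in\cG_k+H_d\}\ \ge0 .
\]
For the first family $\err_d^k=\fs-q_d^k$, and for the second $\err_d^k=\fs-p_d^k$. Statements about $\err_d^k$ hold for all three families. Upper bounds need only be proved for the first.

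\subsection{Nondegenerate minimizers}

For $z\in K$ let $A(z)=\{j:g_j(z)=0\}$.

\begin{definition}
A minimizer $z\in Z$ is \emph{nondegenerate} if there are $\lambda_{z,j}>0$, $j\in A(z)$, such that $f-\sum_{j\in A(z)}\lambda_{z,j}g_j$ has zero gradient at $z$ and its Hessian at $z$ is positive definite on
\[
T_z=\{v\in\R^n:\nabla g_j(z)^\top v=0\text{ for all }j\in A(z)\}.
\]
\end{definition}

These are the strict complementarity and second-order sufficiency conditions. For generic data of prescribed degrees they hold at every minimizer \cite{Nie14}. A nondegenerate minimizer is a strict local minimizer, so $Z$ is finite if all its points are nondegenerate.

\subsection{Quoted results}

\begin{theorem}[Krivine--Stengle {\cite{Kri64,Ste74}}]\label{thm:KS}
Under Assumption~A, every polynomial that is positive on $K$ lies in $H$.
\end{theorem}

\begin{theorem}[Scheiderer {\cite[Example~3.18]{Sch03}}; see also \cite{Mar06}]\label{thm:Sch}
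Let $g\in\R[x]$ be such that $B=\{g\ge0\}$ is compact. Let $\psi\in\R[x]$ be nonnegative on $B$ with finitely many zeros in $B$, at each of which $g>0$ and $\nabla^2\psi\succ0$. Then $\psi=\sigma_0+\sigma_1g$ for some SOS polynomials $\sigma_0,\sigma_1$.
\end{theorem}

The next statement expresses the continuity of Siciak's extremal function.

\begin{theorem}[Paw\l ucki--Ple\'sniak \cite{PP86}]\label{thm:PP}
Let $S\subseteq\R^n$ be compact, semialgebraic, and equal to the closure of its interior. For every $b>1$ there is a neighborhood $U$ of $S$ such that $\|u\|_U\le b^{\deg u}\|u\|_S$ for all $u\in\R[x]$.
\end{theorem}

Finally, if $E$ is compact and disjoint from $K$, the Weierstrass theorem gives a polynomial $\chi$ with $|\chi|\le\frac12$ on $K$ and $\chi\ge2$ on $E$. We call $\chi$ a \emph{separator} for $E$.

\section{The order of convergence}\label{sec:order}

The idea is to split $\varphi$ into an SOS polynomial of degree $O(r)$ and a remainder that is flat at the minimizers. The Krivine--Stengle products then certify the remainder with error $O(d^{-r})$.

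\subsection{Rapidly certifiable polynomials}

For an integer $r\ge1$, let $H^{(r)}$ be the set of polynomials $h$ for which there is a $c>0$ with $h+cd^{-r}\in H_d$ for all large $d$. Replacing $H_d$ by $H_{ad}$, for a fixed integer $a\geq1$, defines the same set. By definition,
\begin{equation}\label{eq:split}
\varphi\in\Sigma_{n,2k}+H^{(r)}\quad\Longrightarrow\quad \err_d^k=O(d^{-r}).
\end{equation}

\begin{lemma}\label{lem:Hr}
\leavevmode
\begin{enumerate}
\item[(i)] $H^{(r)}$ contains $H$ and is closed under sums and products.
\item[(ii)] If $P$ is a positive definite form of degree $2r$ in $\ell$ variables and $s_1,\dots,s_\ell\in\R[x]$, then $P(s_1,\dots,s_\ell)\in H^{(r)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Only products need an argument. Let $h+\varepsilon$ and $h'+\varepsilon$ lie in $H_d$, where $\varepsilon=cd^{-r}\le1$. By Theorem~\ref{thm:KS}, $M-h-h'\in H$ for some constant $M>0$. For large $d$,
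\[
hh'+(M+1)\varepsilon=(h+\varepsilon)(h'+\varepsilon)+\varepsilon(M-h-h')+\varepsilon(1-\varepsilon)\in H_{2d}.
\]

(ii) By homogeneity we may assume that $|s_i|<1$ on $K$. Then all $1\pm s_i$ lie in $H_a$ for some $a$. It therefore suffices to write $P(y)+cd^{-r}$ as a nonnegative combination of the Bernstein products $\prod_i(1+y_i)^{\beta_i}(1-y_i)^{d-\beta_i}$.

Let $d>2r$. Let $\xi_1,\dots,\xi_d$ be independent random signs with mean $y\in[-1,1]$, and put $T=d^{-1/2}\sum_l\xi_l$. Let $S_j$ be the average of all products of $j$ distinct $\xi_l$. Then $\mathbb E S_j=y^j$ and
\[
\sqrt d\,T\,S_j=(d-j)S_{j+1}+jS_{j-1}.
\]
Hence $d^{j/2}S_j=\omega_{j,d}(T)$ for $j\le2r$, where $\omega_{0,d}=1$, $\omega_{1,d}=t$ and
\[
(1-j/d)\,\omega_{j+1,d}(t)=t\,\omega_{j,d}(t)-j\,\omega_{j-1,d}(t).
\]
These are rescaled Krawtchouk polynomials. The recursion shows that $\omega_{j,d}$ has degree $j$ and converges coefficientwise, as $d\to\infty$, to a monic polynomial of degree $j$.

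Write $P=\sum_\alpha P_\alpha y^\alpha$ and set $Q_d(t)=\sum_\alpha P_\alpha\prod_i\omega_{\alpha_i,d}(t_i)$. Then $Q_d$ has degree at most $2r$ and converges to a polynomial with leading form $P$. As $P$ is positive definite, there is a $c>0$ with $Q_d\ge-c$ on $\R^\ell$ for all large $d$. Take independent copies $T_1,\dots,T_\ell$ of $T$ with parameters $y_1,\dots,y_\ell$. Then
\[
P(y)+cd^{-r}=d^{-r}\,\mathbb E\bigl[Q_d(T_1,\dots,T_\ell)+c\bigr].
\]
The probability of each sign pattern is a positive multiple of a Bernstein product, so this is the required polynomial identity.
\end{proof}

\subsection{Higher-order convergence}

The following lemma flattens a polynomial at its zeros, at a cost in degree that is linear in the order of flatness.

\begin{lemma}[Flattening]\label{lem:flat}
Let $w$ be SOS with $B=\{w\le1\}$ compact. Let $\psi\in\R[x]$ be nonnegative on $B$ with finitely many zeros in $B$, at each of which $w=0$ and $\nabla^2\psi\succ0$. Then there are $k_0\in\N$ and a polynomial $\tau$, positive on $\R^n$, such that for every $N\ge1$
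\[
\psi-\tau\,(1-w)\,w^N\quad\text{is SOS of degree at most } N\deg w+2k_0 .
\]
\end{lemma}

\begin{proof}
At each zero of $\psi$ in $B$, both $\psi$ and $w$ vanish together with their gradients. Thus, for small $\eta>0$, the polynomial $\psi-\eta w(1-w)$ satisfies the same hypotheses as $\psi$. Theorem~\ref{thm:Sch} gives $\psi-\eta w(1-w)=\sigma_0+\sigma_1(1-w)$. With $\tau=\sigma_1+\eta$, summing geometric series yields
\[
\psi-\tau(1-w)w^N=\sigma_0+(1-w)^2\Bigl(\sigma_1\sum_{i=0}^{N-1}w^i+\eta\sum_{i=1}^{N-1}w^i\Bigr).\qedhere
\]
\end{proof}

Boundary minimizers are handled by an augmented Lagrangian, with damping factors like those in \cite{Schw05}. Suppose that all minimizers are nondegenerate, and let $J=\bigcup_{z\in Z}A(z)$. For $j\in J$, use interpolation to choose a polynomial $\Lambda_j$ which is a square plus a positive constant and satisfies $\Lambda_j(z)=\lambda_{z,j}$ whenever $z\in Z$ and $j\in A(z)$. For $M\in\N$ put
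\begin{equation}\label{eq:psi}
v_j(t)=\Bigl(1-\frac t2\Bigr)^M\prod_{z\in Z:\ g_j(z)>0}\Bigl(1-\frac t{g_j(z)}\Bigr),\qquad
\psi_M=\varphi-\sum_{j\in J}\Lambda_j\,g_j\,v_j(g_j)^2 .
\end{equation}

\begin{lemma}\label{lem:aug}
For large $M$ we have $v_j^2\le1$ on $[0,1]$ for all $j\in J$, and $\psi_M>0$ on $K\setminus Z$. Moreover, $\psi_M(z)=0$, $\nabla\psi_M(z)=0$ and $\nabla^2\psi_M(z)\succ0$ for all $z\in Z$.
\end{lemma}

\begin{proof}
For $t$ in some interval $[0,t_0]$ with $t_0>0$, every factor of $v_j(t)$ lies in $[0,1]$. On $[t_0,1]$, $v_j\to0$ uniformly as $M\to\infty$. This proves the first claim.

Fix $z\in Z$. If $j\in J\setminus A(z)$, the $j$-th summand in \eqref{eq:psi} vanishes at $z$ together with its gradient, and its Hessian at $z$ is $(1-g_j(z)/2)^{2M}$ times a fixed matrix. For $j\in A(z)$ we use $t\,v_j(t)^2=t-(M+c_j)t^2+O(t^3)$, where $c_j$ does not depend on $M$. It follows that $\psi_M(z)=0$, $\nabla\psi_M(z)=0$ and
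\[
\nabla^2\psi_M(z)=S_z+2M\sum_{j\in A(z)}\lambda_{z,j}\nabla g_j(z)\nabla g_j(z)^\top+o(1)\qquad(M\to\infty).
\]
Here $S_z$ is independent of $M$ and agrees, as a quadratic form on $T_z$, with the Hessian of the Lagrangian. The sum is positive semidefinite with kernel $T_z$. By Finsler's lemma, there is an $M_0$ with $\nabla^2\psi_M(z)\succ0$ for all $M\ge M_0$ and $z\in Z$.

Choose an open set $U\supseteq Z$ with $\psi_{M_0}>0$ on $U\setminus Z$. On $K$, the sequence $\psi_M$ is nondecreasing and converges uniformly to $\varphi$. So $\psi_M>0$ on $(K\cap U)\setminus Z$ for $M\ge M_0$, and on the compact set $K\setminus U$ for large $M$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Higher-order convergence]\label{thm:main}
Suppose that all global minimizers of \eqref{eq:POP} are nondegenerate. Then there is an integer $\kappa\ge1$, depending only on $f,g_1,\dots,g_m$, such that for every fixed $k$
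\[
0\le\fs-p_d^k\le\fs-q_d^k=O\bigl(d^{-\lfloor k/\kappa\rfloor}\bigr)\qquad(d\to\infty).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:split} and Theorem~\ref{thm:KS}, it suffices to find $\kappa$ with $\varphi\in\Sigma_{n,2\kappa r}+H^{(r)}$ for all $r\ge1$. Fix $M$ as in Lemma~\ref{lem:aug} and write $\psi=\psi_M$.

We first construct $w$. There is a bounded open set $U\supseteq K$ with $\psi>0$ on $U\setminus Z$. Choose $R$ with $K\subseteq\{|x|<R\}$ and a separator $\chi$ for $\{|x|\le2R\}\setminus U$. Put
\[
\pi=\prod_{z\in Z}|x-z|^2,\qquad s=2^{-L}+\chi^{2L}+(|x|/R)^{2L},\qquad w=\pi s .
\]
As $L\to\infty$, $s\to0$ uniformly on $K$. Outside $U$ we have $s\ge4^L$, and $\pi$ is bounded away from zero. Fix $L$ so large that $w<1$ on $K$ and $w>1$ outside $U$. Then Lemma~\ref{lem:flat} applies to $\psi$ and $w$, and provides $\tau$.

Next, for $j\in J$ and $r\ge1$, consider the univariate polynomial
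\[
\rho_{j,r}(t)=t\,v_j(t)^2\bigl(1-(1-t)\,v_j(t)^{2r-2}\bigr).
\]
For $t<0$ we have $v_j(t)\ge1$, so the last factor is negative. That factor is nonnegative on $[0,1]$, where $v_j^2\le1$, and it is at least $1$ for $t>1$. Hence $\rho_{j,r}\ge0$ on $\R$, so $\rho_{j,r}$ is SOS. By \eqref{eq:psi}, $\varphi=\sigma_r+h_r$ with
\begin{align*}
\sigma_r&=\psi-\tau(1-w)w^r+\sum_{j\in J}\Lambda_j\,\rho_{j,r}(g_j),\\
h_r&=\tau(1-w)s^r\prod_{z\in Z}|x-z|^{2r}+\sum_{j\in J}\Lambda_j\,g_j(1-g_j)\,v_j(g_j)^{2r}.
\end{align*}
The polynomial $\sigma_r$ is SOS, and its degree is at most $2\kappa r$ for some $\kappa$ independent of $r$. The polynomials $\tau(1-w)s^r$ and $\Lambda_j$ are positive on $K$, so they lie in $H$. By Lemma~\ref{lem:Hr}(ii), $|x-z|^{2r}$ and $v_j(g_j)^{2r}$ lie in $H^{(r)}$. Lemma~\ref{lem:Hr}(i) now gives $h_r\in H^{(r)}$.
\end{proof}

Level $d$ has $O(d^{2m})$ scalar multipliers. Thus, for every $\delta>0$, there is a fixed $k$ for which accuracy $\varepsilon$ requires only $O(\varepsilon^{-\delta})$ multipliers.

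\subsection{Lower bounds}

For $z\in K$ let
\[
V_z=\{x\in\R^n: g_j(x)=g_j(z)\text{ for all $j$ with }g_j(z)\in\{0,1\}\}.
\]
Near $z$, the set $V_z$ is contained in $K$. An element of $H$ that vanishes at $z$ vanishes on $V_z$. This is the known obstruction to finite convergence of LP relaxations \cite{Las02,Las13}. The next lemma is a quantitative form of it.

\begin{lemma}\label{lem:zeros}
Let $\gamma$ be a real analytic arc in $V_z$, defined near $0\in\R$, with $\gamma(0)=z$. Let $h_i\in H_{d_i}$, $d_i\ge1$, be polynomials of bounded degree that converge to $h$. If $h\circ\gamma$ has finite order of vanishing $\nu$ at $0$, then $h_i(z)\ge c\,d_i^{-\nu/2}$ for some $c>0$ and all large $i$.
\end{lemma}

\begin{proof}
We may assume $\nu\ge1$. On a small closed interval around $0$, each $g_j\circ\gamma$ and each $1-g_j\circ\gamma$ is either identically zero or positive. Choose $C$ such that the logarithms of the positive ones have second derivative at least $-C$. If $b$ is a generator of $H_d$, then $e^{Cdt^2/2}\,b(\gamma(t))$ is identically zero or log-convex. Sums of log-convex functions are log-convex, and $u_i=h_i\circ\gamma$ is not identically zero for large $i$. Hence, on the interval,
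\begin{equation}\label{eq:logconv}
u_i>0\qquad\text{and}\qquad(\log u_i)''\ge-Cd_i .
\end{equation}

On a small complex disc, $u_i\to h\circ\gamma$ uniformly. By Hurwitz's theorem and the maximum principle,
\[
u_i(t)=a_i(t)\prod_{l=1}^\nu(t-\zeta_{il}),
\]
where $\zeta_{il}\to0$ and $a_i$ converges uniformly to a holomorphic function without zeros. Let $\rho_i=\min_l|\zeta_{il}|>0$. Since $h_i(z)\ge|a_i(0)|\rho_i^\nu$, it suffices to show that $\liminf_i d_i\rho_i^2>0$.

Suppose not. Pass to a subsequence along which $d_i\rho_i^2\to0$ and each $\zeta_{il}/\rho_i$ converges in $\mathbb C\cup\{\infty\}$. At least one of the limits is finite; call the finite ones $\zeta_1,\dots,\zeta_\mu$. For real $t>\max_l|\zeta_l|$,
\[
\rho_i^2\,(\log u_i)''(\rho_it)\longrightarrow-\sum_{l=1}^\mu(t-\zeta_l)^{-2}.
\]
By \eqref{eq:logconv}, the limit is real and nonnegative. But it is asymptotic to $-\mu/t^2$ as $t\to\infty$, a contradiction.
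\end{proof}

\begin{proposition}\label{prop:limit}
Let $K$ have nonempty interior, and let $k,\nu\in\N$ satisfy $\liminf_d d^{\nu/2}\err_d^k=0$. Then there is a $\sigma\in\cG_k$ such that $h=\varphi-\sigma$ is nonnegative on $K$ and has the following property: for every $z\in Z$ and every real analytic manifold $W\subseteq V_z$ through $z$, the restriction $h|_W$ vanishes at $z$ to order greater than $\nu$.
\end{proposition}

\begin{proof}
There are $d_i\to\infty$ and $\varepsilon_i>0$ with $d_i^{\nu/2}\varepsilon_i\to0$ and $\varphi+\varepsilon_i=\sigma_i+h_i$, where $\sigma_i\in\cG_k$ and $h_i\in H_{d_i}$. On $K$ we have $0\le\sigma_i\le\varphi+\varepsilon_i$. Since $K$ has interior points, the $\sigma_i$ are bounded, and we may assume $\sigma_i\to\sigma\in\cG_k$. The $h_i$ have degree at most $\max\{2k,\deg f\}$ and converge to $h=\varphi-\sigma$. In particular, $h\ge0$ on $K$.

Suppose that $h|_W$ has order $\nu'\le\nu$ at $z$. A generic line in a chart of $W$ gives an arc along which $h$ has order $\nu'$. Lemma~\ref{lem:zeros} yields $\varepsilon_i\ge h_i(z)\ge c\,d_i^{-\nu/2}$, a contradiction.
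\end{proof}

\begin{theorem}\label{thm:lower}
Let $K$ have nonempty interior and let $z\in Z$. Let $W\subseteq V_z$ be an irreducible real algebraic set having $z$ as a nonsingular point, and let $\delta$ be the degree of its complexification. Suppose that $2k>\deg f$ and that no element of $\cG_k$ agrees with $\varphi$ on $W$. Then, for some $c>0$ and all large $d$,
\[
\err_d^k\ge c\,d^{-\delta k}.
\]
If $W$ is an affine subspace, then even $\err_d^k\ge c\,d^{-(k-1)}$.
\end{theorem}

\begin{proof}
If the first bound fails, Proposition~\ref{prop:limit} gives $h=\varphi-\sigma$, of degree at most $2k$, whose restriction to $W$ has order greater than $2k\delta$ at $z$. By hypothesis $h|_W\neq0$. By B\'ezout's theorem, $h$ cuts out a divisor of degree at most $2k\delta$ on the complexification of $W$. Its multiplicity at $z$ is the order of $h|_W$, and multiplicity is at most degree \cite[Chapter~12]{Ful98}. This is a contradiction.

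Let $W$ be affine, with coordinates centered at $z$. If the second bound fails, we similarly obtain $h|_W=h_{2k-1}+h_{2k}$ with forms of the indicated degrees. Since $h\ge0$ near $z$ in $W$, we have $h_{2k-1}=0$ and $h_{2k}\ge0$. Since $\deg f<2k$, the form $-h_{2k}$ is the part of degree $2k$ of the nonnegative polynomial $\sigma|_W$, so $h_{2k}\le0$. Thus $h|_W=0$, contrary to the hypothesis.
\end{proof}

If $f<\fs$ somewhere on $W$, then no nonnegative polynomial agrees with $\varphi$ on $W$. For nondegenerate problems of this kind, the order of convergence therefore lies between two positive multiples of $k$ for all large $k$.

\section{The exact slope on flat faces}\label{sec:slope}

We now close the gap between these two multiples under the following hypotheses.

\smallskip\noindent
\textbf{Assumption B:}
\begin{enumerate}
\item[(1)] $K$ is the closure of its interior, and $Z=\{x^\star\}$ with $x^\star$ nondegenerate.
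\item[(2)] Every $g_j$ with $g_j(x^\star)\in\{0,1\}$ is affine.
\item[(3)] $x^\star$ is the only local minimizer of $f$ on $V:=V_{x^\star}$ with value $\fs$.
\end{enumerate}
\smallskip

Condition (2) is automatic if all $g_j$ are affine, and also if $0<g_j(x^\star)<1$ for all $j$. Condition (3) holds if $f|_V$ has no second critical point with value $\fs$.

Write $A=A(x^\star)$. Near $x^\star$, the affine space $\{g_j=0:j\in A\}$ lies in $K$, so each $g_j$ with $g_j(x^\star)=1$ is constant on it. Hence this space equals $V$, and its vanishing ideal is $I=(g_j:j\in A)$.

\subsection{An extremal problem}

Let $\ord u$ denote the order of vanishing of $u|_V$ at $x^\star$.

\begin{definition}
For $y\in V\setminus K$ put
\[
\theta(y)=\sup\Bigl\{\frac{\ord u}{\deg u}:\ u\in\R[x],\ |u(y)|>\|u\|_K\Bigr\}\in[0,1].
\]
The \emph{slope} of \eqref{eq:POP} is $\theta=\inf\{\theta(y):y\in V,\ f(y)<\fs\}$, with $\theta=1$ if there is no such $y$.
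\end{definition}

Thus $\theta(y)$ measures how flat a polynomial can be at $x^\star$ while still separating $y$ from $K$. In one variable, such questions belong to Lorentz's theory of incomplete polynomials \cite{Lor77}.

Let $Y=\{y\in V\setminus\{x^\star\}:\varphi(y)\le0\}$. This set is disjoint from $K$. It is closed because $V\subseteq K$ near $x^\star$.

\begin{lemma}\label{lem:usc}
Under Assumption~B, $\theta(y)\ge\theta$ for all $y\in Y$.
\end{lemma}

\begin{proof}
Translate so that $x^\star=0$. By (3), $y$ is a limit of points $y'\in V$ with $\varphi(y')<0$. Let $\chi$ be a separator for $\{y\}$, let $0<\theta'<\theta$, and let $\eta>0$. Take a neighborhood $U$ of $K$ from Theorem~\ref{thm:PP} with $b=2^\eta$. The linear map
\[
\Phi(x)=x+\frac{x^\top y}{|y|^2}\,(y'-y)
\]
sends $y$ to $y'$ and $V$ into $V$. Fix $y'$ so close to $y$ that $\Phi(K)\subseteq U$.

Choose $u$ of degree $D$ with $\ord u>\theta'D$ and $|u(y')|>\|u\|_K$. By taking powers, $D$ can be made arbitrarily large. The polynomial $\tilde u=(u\circ\Phi)\,\chi^{\lceil\eta D\rceil}$ satisfies $\ord\tilde u>\theta'D$ and
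\[
\|\tilde u\|_K\le\|u\|_U\le2^{\eta D}\|u\|_K<2^{\eta D}|u(y')|\le|\tilde u(y)|.
\]
Letting $D\to\infty$ gives $\theta(y)\ge\theta'/(1+\eta\deg\chi)$. Now let $\eta\to0$ and $\theta'\to\theta$.
\end{proof}

\subsection{Matching upper and lower bounds}

We need a variant of the Basic Lemma of \cite{KMS05}; see \cite{BSS12} for related results. We include the short proof.

\begin{lemma}\label{lem:glue}
Let $u_1,\dots,u_\ell\in\R[x]$ be nonnegative on $K$, with common zero set $F\ne\emptyset$ in $K$. Let $h\in\R[x]$ be positive on $K\setminus F$, and suppose that $h=\sum_ia_iu_i$ with polynomials $a_i$ that are positive on $F$. Then $h=\sum_ib_iu_i$ with $b_i\in H$.
\end{lemma}

\begin{proof}
Let $u=\sum_iu_i$. For $y\in K\setminus F$, the representation
\[
h=\sum_i\Bigl(\frac h{u(y)}+\Bigl(1-\frac u{u(y)}\Bigr)a_i\Bigr)u_i
\]
has positive coefficients at $y$. So $K$ is covered by finitely many open sets, on each of which some representation of $h$ has positive coefficients. Take a subordinate continuous partition of unity and approximate it, uniformly on $K$, by polynomials whose sum is exactly $1$. If the approximation is close enough, combining the representations with these weights gives coefficients $b_i>0$ on $K$. Apply Theorem~\ref{thm:KS}.
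\end{proof}

\begin{theorem}[Exact slope]\label{thm:slope}
Under Assumption~B we have $\theta>0$, and the following hold.
\begin{enumerate}
\item[(i)] If $0<\theta'<\theta$, then $\err_d^k=O(d^{-\theta'k})$ for every sufficiently large $k$.
\item[(ii)] Suppose that no element of $\bigcup_k\cG_k$ agrees with $\varphi$ on $V$. If $\theta'>\theta$, then for every sufficiently large $k$ there is a $c>0$ with $\err_d^k\ge c\,d^{-\theta'k}$ for all large $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We work with the SOS cone, so we may translate and assume $x^\star=0$. Fix a rational number $\theta''\in(\theta',\theta)$ and an $R$ with $K\subseteq\{|x|<R\}$.

\smallskip
\emph{Step 1: choice of $w$.} By Lemma~\ref{lem:usc} and compactness, there are finitely many polynomials $u_i$ with $\ord u_i>\theta''\deg u_i$ and $\|u_i\|_K<1$, such that at each point of $Y\cap\{|x|\le R\}$ some $|u_i|$ exceeds $1$. Replace them by high powers of a common degree $D$, chosen so that $\nu=\theta''D$ is an integer and
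\[
w=\sum_iu_i^2+(|x|/R)^{2\nu}<1\quad\text{on }K.
\]
Then $\deg w\le2D$, the only real zero of $w$ is $0$, and $B=\{w\le1\}$ is compact and disjoint from $Y$. Let $\Pi$ be the orthogonal projection onto $V$, and put
\[
w_0=\sum_i(u_i\circ\Pi)^2+(|x|/R)^{2\nu}.
\]
Then $w-w_0\in I$. Since $\ord u_i>\nu$, the lowest-degree form of $w_0$ is $(|x|/R)^{2\nu}$.

\smallskip
\emph{Step 2: flattening.} Lemma~\ref{lem:aug} gives $\psi=\varphi-\sum_{j\in A}a_jg_j$, where $a_j=\Lambda_j(1-g_j/2)^{2M}$ is positive on $K$. Since $\psi>0$ on a punctured neighborhood of $0$, the set $E=\{x\in B\setminus\{0\}:\psi(x)\le0\}$ is compact. It is disjoint from $K$. It is also disjoint from $V$, because $\psi=\varphi$ on $V$ and $B\cap Y=\emptyset$.

Let $\chi$ be a separator for $E$. Replace each $a_j$ by $a_j-\chi^{2L}g_j$, which adds $\chi^{2L}\sum_{j\in A}g_j^2$ to $\psi$. For large $L$ we still have $a_j>0$ on $K$, $\psi(0)=0$ and $\nabla^2\psi(0)\succ0$, and now $\psi>0$ on $B\setminus\{0\}$. By Lemma~\ref{lem:flat}, for every $N\ge2$,
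\[
\varphi-h_N\in\Sigma_{n,2(DN+k_0)},\qquad\text{where}\quad h_N=\sum_{j\in A}a_jg_j+\tau(1-w)w^N .
\]

\smallskip
\emph{Step 3: $h_N\in H^{(r)}$ for $r=\nu N$.} We have $h_N>0$ on $K\setminus\{0\}$. The polynomial $w^N-w_0^N$ is the product of $w-w_0\in I$ and a polynomial vanishing at $0$. The lowest-degree form of $\tau(1-w)w_0^N$ is $c|x|^{2r}$ with $c>0$. Therefore
\[
h_N=\sum_{j\in A}\tilde a_jg_j+c|x|^{2r}+\sum_{|\alpha|=2r}c_\alpha x^\alpha
\]
with polynomials satisfying $\tilde a_j(0)=a_j(0)>0$ and $c_\alpha(0)=0$. The forms $P_\alpha^\pm=|x|^{2r}\pm\frac12x^\alpha$ are positive definite. If $S$ is the number of $\alpha\in\N^n$ with $|\alpha|=2r$, then
\[
h_N=\sum_{j\in A}\tilde a_jg_j+\sum_{|\alpha|=2r}\ \sum_\pm\Bigl(\frac c{2S}\pm c_\alpha\Bigr)P_\alpha^\pm .
\]
All coefficients are positive at $0$. By Lemma~\ref{lem:glue}, $h_N$ is a combination of the $g_j$ and the $P_\alpha^\pm$ with coefficients in $H$. So $h_N\in H^{(r)}$ by Lemma~\ref{lem:Hr}.

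Now take $N=\lfloor(k-k_0)/D\rfloor$. For large $k$ we have $r\ge\theta''(k-k_0-D)\ge\theta'k$, and \eqref{eq:split} proves (i).

\smallskip
(ii) If $\varphi\ge0$ on $V$, then $\theta=1$ and Theorem~\ref{thm:lower} applies with $W=V$. Otherwise, choose $y\in V$ with $\varphi(y)<0$ and $\theta(y)<\theta'$. A suitable power $s$ of a separator for $\{y\}$ satisfies $|s(y)\varphi(y)|>\|s\varphi\|_K$.

Suppose that $2k\ge\deg f$ and that the bound fails for $k$. Apply Proposition~\ref{prop:limit} with $\nu=\lfloor2\theta'k\rfloor$. It gives $h$ of degree at most $2k$ with
\[
\ord h>2\theta'k,\qquad 0\le h\le\varphi\ \text{ on }K,\qquad h(y)\le\varphi(y)<0 .
\]
Hence $|s(y)h(y)|>\|sh\|_K$, and so $\theta(y)\ge2\theta'k/(2k+\deg s)$. This is false for large $k$.

\smallskip
Finally, if $\theta<1$, then $\varphi$ takes a negative value on $V$, so (ii) applies. Comparison with Theorem~\ref{thm:main} gives $\theta\ge1/\kappa>0$.
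\end{proof}

In particular, if $f<\fs$ somewhere on $V$, then the B-SOS and B-SOS+SONC hierarchies both have order $\theta k+o(k)$. In that case no choice of nonnegativity certificate of degree $2k$ improves the slope.

\section{Finite convergence and SONC-convexity}\label{sec:finite}

\subsection{Finite convergence}

For B-SOS, the case excluded in Theorem~\ref{thm:slope}(ii) is exactly the case of finite convergence.

\begin{theorem}\label{thm:finite}
Under Assumption~B, $q_d^k=\fs$ for some $k$ and $d$ if and only if $\varphi|_V$ is SOS.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:lower} and monotonicity in $k$ and $d$. For sufficiency, assume $x^\star=0$ and let $\Pi$ be as above. The polynomial $\sigma=\varphi\circ\Pi$ is SOS, and $\varphi-\sigma=\sum_{j\in A}c_jg_j$ for some polynomials $c_j$. The linear forms $\sum_jc_j(0)g_j$ and $\sum_j\lambda_{x^\star,j}g_j$ both have gradient $\nabla f(0)$, so they are equal. After adding constants to the $c_j$, we may thus assume $c_j(0)=\lambda_{x^\star,j}>0$.

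Let $G=\frac1m\sum_{j\in A}g_j$, so that $0\le G\le1$ on $K$. For even $M$ put
\[
h_M=\varphi-\sigma(1-G)^M=\sum_{j\in A}\Bigl(c_j+\frac\sigma m\sum_{i=0}^{M-1}(1-G)^i\Bigr)g_j .
\]
On $K\cap V$ the $j$-th coefficient equals $c_j+M\varphi/m$, which is positive there for all $M\ge M_0$, say. Hence $h_{M_0}>0$ on $(K\cap U)\setminus V$ for some open $U\supseteq K\cap V$. The sequence $h_M$ is nondecreasing on $K$ and converges uniformly to $\varphi>0$ on $K\setminus U$. So $h_M>0$ on $K\setminus V$ for large $M$. Lemma~\ref{lem:glue} gives $h_M\in H$, and $\varphi=\sigma(1-G)^M+h_M$ is an exact certificate.
\end{proof}

\subsection{SONC-convexity}

Let $R_f(x,y)=f(x)-f(y)-\nabla f(y)^\top(x-y)$. In \cite{DW26}, $f$ is called \emph{first-order SONC-convex} if $R_f$ is SONC, and \emph{second-order SONC-convex} if $v^\top\nabla^2f(y)v$ is SONC in $(y,v)$. If the latter polynomial is SOS, then $f$ is \emph{SOS-convex}. This is equivalent to $R_f$ being SOS \cite{AP13}.

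Dressler and Wang prove that $p_1^k=\fs$ under Slater's condition, provided that $f$ and all $-g_j$ have degree at most $2k$ and their remainders are SONC or, more generally, SOS+SONC. They ask whether the mixed condition defines a larger class than the SOS and SONC conditions, and whether first-order SONC-convexity implies the second-order notion. The next theorem answers both questions.

\begin{theorem}\label{thm:sonc}
Let $f\in\R[x]$.
\begin{enumerate}
\item[(i)] $R_f$ is SOS+SONC if and only if $f$ is SOS-convex.
\item[(ii)] $R_f$ is SONC if and only if $f$ is an affine function plus a nonnegative combination of even powers $x_i^{2l}$. In this case $f$ is second-order SONC-convex.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) One direction follows from \cite{AP13}. For the other, write $R_f$ as a sum of squares and nonzero nonnegative circuit polynomials. Every summand vanishes on the diagonal $x=y$. Substitute $x=y+\varepsilon v$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. Then $R_f$ tends to $\frac12v^\top\nabla^2f(y)v$, and a square $s^2$ tends to $(v^\top\nabla_xs(y,y))^2$.

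Let $c=\sum_ic_ix^{\alpha_i}y^{\beta_i}+bx^\alpha y^\beta$ be a circuit summand. On the diagonal, its positive terms can only cancel against the last term. So all $\alpha_i+\beta_i$ equal $\gamma:=\alpha+\beta$, and $\gamma\in2\N^n$. Hence $c=y^\gamma p(x_1/y_1,\dots,x_n/y_n)$ with $p(t)=c(t,\mathbf 1)$. Here $p\ge0$, $p(\mathbf 1)=0$, and $p$ involves only variables $t_i$ with $\gamma_i\ge2$. The limit of this summand is
\[
\frac12\sum_{i,j:\ \gamma_i,\gamma_j\ge2}\partial_i\partial_jp(\mathbf 1)\,\bigl(v_iy^{\gamma/2-e_i}\bigr)\bigl(v_jy^{\gamma/2-e_j}\bigr).
\]
It is SOS because $\nabla^2p(\mathbf 1)\succeq0$. Thus $f$ is SOS-convex.

(ii) Let $R_f$ be SONC and write $f=\sum_\gamma f_\gamma x^\gamma$. Give $x^\alpha y^\beta$ the multidegree $\alpha+\beta$. We have just seen that every circuit summand is homogeneous for this grading. So the component of $R_f$ of multidegree $\gamma$, which is $f_\gamma R_{x^\gamma}$, is nonnegative. This means that each term $f_\gamma x^\gamma$ is convex.

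A convex term involving two variables vanishes on two coordinate hyperplanes. It is then nonpositive on their convex hull $\R^n$, hence constant, hence zero. A nonzero convex term in one variable is affine or a positive multiple of an even power. So $f$ has the stated form.

Conversely, as noted in \cite{DW26}, $x_i^{2l}-2l\,x_iy_i^{2l-1}+(2l-1)y_i^{2l}$ is a nonnegative circuit polynomial, so $R_f$ is SONC for every $f$ of this form. Moreover, $v^\top\nabla^2f(y)v$ is then a sum of monomial squares.
\end{proof}

Consequently, under the hypotheses of the first-level exactness results in \cite{DW26}, the result of \cite{Las13,LTY17} for SOS-convex problems already gives $q_1^k=\fs$.

\section{Illustrative examples}\label{sec:examples}

In each example $K$ is a box, described by its affine facet inequalities scaled to have range $[0,1]$ on $K$. In the first, the order can be computed exactly for every $k\ge3$.

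\begin{example}
Let $f=|x|^2-|x|^4$ and $K=[-a,a]^n$ with $a>0$ and $na^2<1$. Then $\fs=0$ and $Z=\{0\}$. With $w=|x|^2$,
\[
f=(1-w)^2(w+\dots+w^{k-2})+(1-w)w^{k-1}\in\Sigma_{n,2k}+H^{(k-1)}.
\]
Since $f$ takes negative values on $V_0=\R^n$, Theorem~\ref{thm:lower} gives the matching lower bound. Thus
\[
\fs-p_d^k=\Theta\bigl(d^{-(k-1)}\bigr)\quad\text{and}\quad\fs-q_d^k=\Theta\bigl(d^{-(k-1)}\bigr)\qquad\text{for all }k\ge3 .
\]
For the LP hierarchy ($k=0$), Proposition~\ref{prop:limit} with $\nu=2$ shows that the error is at least $c/d$.
\end{example}

More generally, $\theta=1$ whenever $K$ is convex and symmetric about $x^\star$, since $u$ can then be taken affine. Without symmetry the slope can be arbitrarily small, even for univariate cubics.

\begin{example}
Let $0<\zeta<1$, $f=x^2(x+\zeta)$ and $K=[-\zeta/2,1]$. Assumption~B holds with $x^\star=0$ and $V=\R$. Let $u$ have degree $D$ and order $\nu$ at $0$. Bernstein's inequality on ellipses with foci $0$ and $1$ gives, for complex $t$ with $|t|\le\rho$,
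\[
|u(t)|\le\bigl(\sqrt\rho+\sqrt{1+\rho}\bigr)^{2D}\|u\|_{[0,1]}\le e^{2D\sqrt\rho}\|u\|_K .
\]
For $y<-\zeta$, the Schwarz lemma with $\rho=e^2|y|$ yields $|u(y)|\le\exp\bigl(-2\nu+2eD\sqrt{|y|}\bigr)\|u\|_K$. Hence $\theta(y)\le e\sqrt{|y|}$, and so $0<\theta\le e\sqrt\zeta$. In particular, the constant $\kappa$ of Theorem~\ref{thm:main} cannot be bounded in terms of $n$, $m$ and the degrees alone.
\end{example}

The last example shows that Theorem~\ref{thm:main} fails under Assumption~A alone.

\begin{example}\label{ex:degenerate}
Let $f=x_1x_2^2$ and $K=[0,1]\times[-1,1]$. Then, for every $k$, there is a $c>0$ with $\err_d^k\ge c/d$ for large $d$. Otherwise Proposition~\ref{prop:limit} gives a nonnegative polynomial $\sigma$ such that $f-\sigma$ has order at least $3$ at every point $(t,0)$ with $0<t<1$. Then $x_2^3$ divides $f-\sigma$. So $\sigma(-1,x_2)=-x_2^2+O(|x_2|^3)$, which is negative for small $x_2\neq0$, a contradiction.
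\end{example}

\section{Conclusion}\label{sec:conclusion}

For nondegenerate problems, the fixed certificate degree of a bounded degree hierarchy governs its order of convergence. The order grows at least linearly in $k$, and in general no faster. Under Assumption~B, the B-SOS hierarchy either converges finitely for large $k$ or has order $\theta k+o(k)$.

We leave three problems open. First, for curved faces and for several minimizers, our upper and lower slopes need not agree. Second, our constants are not explicit, and Theorem~\ref{thm:main} gives no rate for $k<\kappa$. A bound on $\kappa$ in terms of condition numbers would guide the choice of $k$ in practice. Third, for boundary minimizers, we do not know whether the B-SOS+SONC hierarchy converges finitely whenever $\varphi|_V$ is the restriction of an SOS+SONC polynomial.

\end{document}
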